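# The Exact Value of the First Ebit for Qubit Depolarizing and Markovian Pauli Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical capacity of the qubit depolarizing channel is known with no entanglement assistance and with unlimited assistance. In between there is only a regularized formula, and additivity at the two ends is known not to imply additivity there. We determine the largest number of extra bits per ebit available to codes entangled across any number of channel uses. For $\rho\mapsto\lambda\rho+(1-\lambda)I/2$ it is exactly $2\lambda^2/(1+\lambda)$. A similar formula holds for a class of Pauli channels that includes all those generated by a Pauli Lindbladian and all those with two equal Pauli probabilities. When an ebit is priced between this value and one bit, the net rate is additive with an arbitrary second channel. For channels with two equal Pauli probabilities we also prove a single-letter converse at every entanglement rate. It lies within about $0.04$ bit of time sharing, and it is exact for the two-Pauli channel with error probability at least $2/3$. We do not determine the interior of the depolarizing trade-off curve exactly.

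---

The capacity of a classical channel can be computed from one use of the channel [1]. For a quantum channel this can fail. The classical capacity $\mathcal C$ is a limit over many uses [2], because inputs entangled across uses can outperform product inputs [3]. Unlimited entanglement between sender and receiver removes the limit and gives the single-letter capacity $\mathcal C_E$ [4].

Entanglement has to be distributed and stored, so one wants to know how much communication each ebit buys. Shor gave an achievable rate with $P$ ebits per channel use and asked whether it needs regularization [5]. Its regularization is the capacity $\mathcal C_P$ [5,6]. The regularization can be dropped for erasure channels [6] and Hadamard channels [7].

At $P=0$ much more is known. King proved additivity for unital qubit channels and depolarizing channels [8]. Recent work covers amplitude damping [9], all channels with a qubit output or environment [10], and all channels with a qubit input [11]. These results do not settle the case $P>0$. Zhu, Zhuang and Shor constructed a channel whose capacity is additive at both ends of the trade-off and superadditive in between [12], and further examples appear in Ref. [13]. Knowledge of the two ends gives only $\mathcal C_P\le\min\{\mathcal C+P,\mathcal C_E\}$.

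In this work we find the optimal constant that replaces $1$ in the bound $\mathcal C_P\le\mathcal C+P$, for the qubit depolarizing channel and a class of other Pauli channels. This constant is the slope of the regularized trade-off curve at $P=0$, and we call it the value of the first ebit. To our knowledge it was not known for depolarizing noise. It is approached by sending one weakly entangled pair through each use of the channel.

We first fix notation. All systems are finite dimensional and logarithms are binary. We write $S(X)=-\operatorname{tr}X\log X$ for any $X\ge0$, normalized or not, and $h$ for the binary entropy. Let an input $\rho$ of a channel $\mathcal N^{A\to B}$ be purified by a system $R$ that Bob holds, and write $S(B|R)_\rho$ for the conditional entropy after the channel. Shor's one-shot rate is

$$
\mathcal C_P^{(1)}(\mathcal N)=\max_{\substack{\{q_i,\rho_i\}\\ \sum_i q_iS(\rho_i)\le P}}\Big[S\Big(\sum_i q_i\mathcal N(\rho_i)\Big)-\sum_i q_iS(B|R)_{\rho_i}\Big],
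$$

and $\mathcal C_P(\mathcal N)=\lim_n \mathcal C^{(1)}_{nP}(\mathcal N^{\otimes n})/n$. Mixing ensembles shows that $\mathcal C_P^{(1)}$ is concave in $P$. If each ebit is charged a price of $s$ bits, the best one-shot net rate is

$$
\Gamma_s(\mathcal N)=\max_{P\ge0}\big[\mathcal C_P^{(1)}(\mathcal N)-sP\big].
$$

Up to unitaries on the input and output, every unital qubit channel is a Pauli channel

$$
\Phi(\rho)=p_0\rho+p_1\sigma_z\rho\sigma_z+p_2\sigma_x\rho\sigma_x+p_3\sigma_y\rho\sigma_y,\qquad p_0\ge p_1\ge p_2\ge p_3. \tag{1}
$$

The ordering loses no generality, since Pauli multiplications and Clifford conjugations realize every permutation of the four probabilities. Put

$$
w_0=p_0+p_1,\quad w_1=p_2+p_3,\quad a_0=p_0-p_1,\quad a_1=p_2-p_3,\quad \theta_f=a_f/w_f,
$$

with $\theta_1=0$ if $w_1=0$. The two ends of the trade-off are $\mathcal C(\Phi)=1-h(w_1)$ [8] and $\mathcal C_E(\Phi)=2-H(p_0,\dots,p_3)$ [4].

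We call $\Phi$ *axial* if two of its four probabilities are equal. We call it *admissible* if it is axial or satisfies

$$
a_1(w_0-w_1)\le w_1(a_0+a_1). \tag{2}
$$

The depolarizing and two-Pauli channels are axial. Every *Markovian* Pauli channel, meaning $e^{\mathcal L}$ with $\mathcal L(\rho)=\sum_i\gamma_i(\sigma_i\rho\sigma_i-\rho)$ and $\gamma_i\ge0$, satisfies Eq. (2). This is checked in the Supplemental Material.

Finally, let $j(x)=1-h\big(\frac{1+x}2\big)$, with inverse $j^{-1}$ on $[0,1]$, and define

$$
s_*=w_0\theta_0^2+w_1\theta_1^2=\frac{(p_0-p_1)^2}{p_0+p_1}+\frac{(p_2-p_3)^2}{p_2+p_3},
\qquad
g(P)=\sum_{f=0,1}w_f\,j\big(\theta_f\,j^{-1}(P)\big). \tag{3}
$$

**Theorem 1 (Main Theorem).** *Let $\Phi$ be an admissible Pauli channel.*

*(a) The value of the first ebit is $s_*$:*

$$
\sup_{P>0}\frac{\mathcal C_P(\Phi)-\mathcal C(\Phi)}P
=\lim_{P\downarrow0}\frac{\mathcal C_P(\Phi)-\mathcal C(\Phi)}P
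=\lim_{P\downarrow0}\frac{\mathcal C^{(1)}_P(\Phi)-\mathcal C(\Phi)}P=s_* .
$$

*(b) For every channel $\Omega$ and every price $s\in[s_*,1]$,*

$$
\Gamma_s(\Phi\otimes\Omega)=\Gamma_s(\Phi)+\Gamma_s(\Omega),\qquad \Gamma_s(\Phi)=\mathcal C(\Phi).
$$

*(c) If $\Phi$ is axial, then for all $0\le P\le1$,*

$$
\mathcal C(\Phi)+Pg(1)\ \le\ \mathcal C_P^{(1)}(\Phi)\ \le\ \mathcal C_P(\Phi)\ \le\ \mathcal C(\Phi)+g(P). \tag{4}
$$

*Here $g(1)=\mathcal C_E(\Phi)-\mathcal C(\Phi)$. The outer terms of Eq. (4) differ by at most $V=\max_{0\le x\le1}[j(x^2)-j(x)^2]$.*

Numerically $V\approx0.040$. Part (b) at $s=1$ is King's additivity theorem for these channels, and the theorem extends it down to the price $s_*$. Below that price, buying entanglement becomes profitable.

For the depolarizing channel $\mathcal D_\lambda(\rho)=\lambda\rho+(1-\lambda)I/2$, with $-1/3\le\lambda\le1$, part (a) gives

$$
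\mathcal C_P(\mathcal D_\lambda)\le 1-h\Big(\frac{1-\lambda}2\Big)+\frac{2\lambda^2}{1+\lambda}\,P ,
$$

with equality to first order in $P$. At $\lambda=1/2$, for example, a Bell pair sent through one channel use adds about $0.262$ bit. Spreading the same entanglement thinly over many uses adds up to $1/3$ bit, and no code does better.

Part (c) determines the whole curve when each $\theta_f$ is $0$ or $1$, since $g$ is then linear. This happens for the two-Pauli channel $\mathcal T_p(\rho)=(1-p)\rho+\frac p2(\sigma_x\rho\sigma_x+\sigma_y\rho\sigma_y)$ with $p\ge2/3$:

$$
\mathcal C_P(\mathcal T_p)=1-h(p)+(1-p)P,\qquad 0\le P\le1 .
$$

For $p<1$ this channel has a qubit output and Kraus rank three. It is therefore not degradable [14], and in particular not a Hadamard channel. The case $p=2/3$ is unitarily equivalent to $\mathcal D_{-1/3}$, the optimal universal NOT.

The idea of the proof is as follows. When Bob receives one output qubit, he may also hold a large quantum memory, made of his share of the entanglement and all the other outputs. We show that the benefit of this memory is bounded by its information about noisy copies of one measurement outcome on the input qubit. The noise reduces that information by a factor $s_*$. The information about the noiseless outcome is then charged to the entanglement budget.

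We state five lemmas, deduce the main theorem from them, and prove the lemmas in the Supplemental Material. The first lemma converts an entropy with quantum memory into entropies of conditional states.

**Lemma 2.** *Let $M\ge0$ act on $\mathbb C^2\otimes\mathcal H_R$, with diagonal blocks $M_+$ and $M_-$ in some basis of $\mathbb C^2$. Let $T=T_+\oplus T_-\ge0$ be block diagonal in that basis. Then*

$$
S(T+M)\ \ge\ \frac12\sum_{k=\pm}\big[S(T_k)+S(T_k+2M_k)\big].
$$

The off-diagonal blocks of $M$ do not appear on the right, and the bound does not depend on the dimension of $R$. The next lemma describes what a quantum memory knows about a noisy uniform bit.

**Lemma 3.** *Let $\tau\pm D$ be states, and let $\chi(\theta)=S(\tau)-\frac12\sum_{k=\pm1}S(\tau+k\theta D)$ for $0\le\theta\le1$. Then*

$$
\chi(\theta)\le j\big(\theta\,j^{-1}(\chi(1))\big)\le\theta^2\chi(1).
$$

This follows from Frenkel's integral formula [15] and the classical lemma of Wyner and Ziv [17], and we do not claim it as new. Together, Lemmas 2 and 3 give our central inequality.

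**Lemma 4.** *Let $\Phi^{A\to B}$ be admissible, and let $\rho_{AR}$ be any state, pure or mixed. There is an orthonormal basis of $A$ whose measurement outcome $K$ satisfies*

$$
S(B|R)\ \ge\ h(w_1)-s_*\,I(K;R). \tag{5}
$$

*If $\Phi$ is axial, the basis can be chosen so that*

$$
S(B|R)\ \ge\ h(w_1)-g\big(I(K;R)\big). \tag{6}
$$

Here $S(B|R)$ is evaluated after applying $\Phi$ to $A$, while $I(K;R)$ is evaluated after measuring $A$ instead. Because mixed states are allowed, the inequality can be applied inside a block of channel uses.

**Lemma 5.** *Let $\Phi^{A\to B}$ be a qubit channel, $s\in[0,1]$ and $c\in\mathbb R$. Suppose that for every $\rho_{AR}$ some basis measurement of $A$ satisfies $S(B|R)\ge c-sI(K;R)$. Then, for every channel $\Omega$,*

$$
\Gamma_s(\Phi\otimes\Omega)\le1-c+\Gamma_s(\Omega).
$$

The proof conditions the second input on a measurement of the first, as in earlier additivity proofs [7,8,18]. The last lemma records the rate of partially entangled pairs.

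**Lemma 6.** *Let $\Phi$ be any channel of the form (1). For $0\le\epsilon\le1/2$, define $\epsilon_f\in[0,1/2]$ by $\epsilon_f(1-\epsilon_f)=(1-\theta_f^2)\,\epsilon(1-\epsilon)$. Then*

$$
\mathcal C^{(1)}_{h(\epsilon)}(\Phi)\ \ge\ \mathcal C(\Phi)+\sum_{f}w_f\big[h(\epsilon)-h(\epsilon_f)\big].
$$

**Proof of main theorem—** Write $\mathcal C=1-h(w_1)$.

We begin with (b). For $s\in[s_*,1]$, Eq. (5) gives the hypothesis of Lemma 5 with $c=h(w_1)$. Hence

$$
\Gamma_s(\Phi\otimes\Omega)\le\mathcal C+\Gamma_s(\Omega).
$$

Product ensembles give $\Gamma_s(\Phi\otimes\Omega)\ge\Gamma_s(\Phi)+\Gamma_s(\Omega)$, and $\Gamma_s(\Phi)\ge\mathcal C^{(1)}_0(\Phi)=\mathcal C$. All these inequalities are therefore equalities.

For (a), iterating (b) gives $\Gamma_{s_*}(\Phi^{\otimes n})=n\mathcal C$. Thus $\mathcal C^{(1)}_{nP}(\Phi^{\otimes n})\le n(\mathcal C+s_*P)$ for every $n$, and

$$
\mathcal C_P^{(1)}(\Phi)\le\mathcal C_P(\Phi)\le\mathcal C+s_*P .
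$$

As $\epsilon\downarrow0$ we have $\epsilon_f/\epsilon\to1-\theta_f^2$, and so $h(\epsilon_f)/h(\epsilon)\to1-\theta_f^2$. Lemma 6 with $P=h(\epsilon)$ then gives

$$
\liminf_{P\downarrow0}\frac{\mathcal C_P^{(1)}(\Phi)-\mathcal C}{P}\ \ge\ \sum_fw_f\theta_f^2=s_* ,
$$

which proves (a).

For (c), the function $g$ is nondecreasing and concave [17], with $g(0)=0$ and $g(P)\le s_*P$. At each $P\in[0,1]$ it therefore has a supporting line of some slope $s\in[0,1]$:

$$
g(x)\le g(P)+s(x-P)\qquad(0\le x\le1).
$$

By Eq. (6), the hypothesis of Lemma 5 holds with $c=h(w_1)-g(P)+sP$. Iteration gives $\Gamma_s(\Phi^{\otimes n})\le n[\mathcal C+g(P)-sP]$, which implies the upper bound in Eq. (4).

Lemma 6 at $\epsilon=1/2$ gives $\mathcal C_1^{(1)}(\Phi)\ge\mathcal C+g(1)$, and the lower bound follows by concavity in $P$. The chain rule for Shannon entropy gives $\mathcal C+g(1)=2-H(p_0,\dots,p_3)=\mathcal C_E(\Phi)$.

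To bound the difference, use the series

$$
j(x)=\sum_{m\ge1}\frac{x^{2m}}{2m(2m-1)\ln2}. \tag{7}
$$

Its coefficients sum to $j(1)=1$, so $j(x)=\mathbb E\,x^{2N}$ for a positive integer random variable $N$. By the Cauchy–Schwarz inequality,

$$
j(\theta x)-j(\theta)j(x)=\operatorname{Cov}(\theta^{2N},x^{2N})\le\max_{0\le v\le1}\operatorname{Var}(v^{2N})=V .
$$

Taking $x=j^{-1}(P)$ and averaging over $\theta=\theta_f$ with weights $w_f$ gives $g(P)-Pg(1)\le V$. ∎

*Conclusion.—* For admissible Pauli channels, entangling the inputs of different channel uses does not improve the best exchange rate between ebits and bits. For axial channels, including the qubit depolarizing channel at every noise level, it can improve the rate by at most $V$ at any entanglement budget.

Two questions remain open. First, we have not shown that $\mathcal C_P=\mathcal C_P^{(1)}$ for the depolarizing channel when $0<\lambda<1$ and $0<P<1$. The first inequality of Lemma 3 is attained by a memory holding a noisy classical copy of $K$. The inputs of Lemma 6 instead leave the memory in nonorthogonal pure states, and the two bounds do not meet. Second, for Pauli channels that are not admissible, we know only from Lemma 6 that the first ebit is worth at least $s_*$.

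---

## Supplemental Materials: The Exact Value of the First Ebit for Qubit Depolarizing and Markovian Pauli Channels

### Proof of Lemma 2 in Main Text

We prove a determinant inequality and integrate it. A different entropy inequality for matrices with two rows of blocks underlies the unassisted results of Ref. [10].

Fix $u>0$. Put $G_k=I+uT_k$ and $G=G_+\oplus G_-$. Let $L_+$ and $L_-$ be the two block rows of $L=\sqrt u\,G^{-1/2}M^{1/2}$. Then

$$
L^\dagger L=L_+^\dagger L_++L_-^\dagger L_-,\qquad L_kL_k^\dagger=u\,G_k^{-1/2}M_kG_k^{-1/2}.
$$

Using $\det(I+XX^\dagger)=\det(I+X^\dagger X)$ and the concavity of $\ln\det$, we obtain

$$
\begin{aligned}
\ln\det\big(I+u(T+M)\big)
&=\ln\det G+\ln\det\big(I+L_+^\dagger L_++L_-^\dagger L_-\big)\\
&\ge\sum_k\ln\det G_k+\frac12\sum_k\ln\det\big(I+2L_k^\dagger L_k\big)\\
&=\frac12\sum_k\Big[\ln\det(I+uT_k)+\ln\det\big(I+u(T_k+2M_k)\big)\Big].
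\end{aligned}\tag{S1}
$$

For $x\ge0$, integration by parts gives the standard identity

$$
\int_0^\infty\big[\ln(1+ux)-x\ln(1+u)\big]\frac{du}{u^2}
=\int_0^\infty\frac{x(1-x)\,du}{(1+ux)(1+u)}=-x\ln x .
$$

Hence, for every $X\ge0$,

$$
S(X)\ln2=\int_0^\infty\big[\ln\det(I+uX)-(\operatorname{tr}X)\ln(1+u)\big]\frac{du}{u^2}. \tag{S2}
$$

The traces on the two sides of Eq. (S1) agree:

$$
\operatorname{tr}(T+M)=\frac12\sum_k\big[\operatorname{tr}T_k+\operatorname{tr}(T_k+2M_k)\big].
$$

Subtract this number times $\ln(1+u)$ from both sides of Eq. (S1) and integrate against $du/u^2$. By Eq. (S2), the result is the claimed inequality. ∎

### Proof of Lemma 3 in Main Text

We use two published results. Write $X=X_+-X_-$ for the positive and negative parts of a Hermitian operator.

* Frenkel's formula [15]: for $X,Y\ge0$,

$$
\operatorname{tr}X(\ln X-\ln Y)=\operatorname{tr}(X-Y)+\int_{-\infty}^\infty\frac{\operatorname{tr}\big((1-t)X+tY\big)_-}{|t|(t-1)^2}\,dt. \tag{S3}
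$$

* Mrs. Gerber's lemma [17]: for each $\theta\in[0,1]$, the function $P\mapsto j(\theta j^{-1}(P))$ is concave on $[0,1]$.

The use of Eq. (S3) to carry classical contraction bounds over to quantum states follows Ref. [16].

Consider the convex function $\varphi(x)=\operatorname{tr}(D-x\tau)_+$. Since $-\tau\le D\le\tau$ and $\operatorname{tr}D=0$, it equals $-x$ for $x\le-1$ and vanishes for $x\ge1$. Its distributional second derivative is therefore a probability measure on $[-1,1]$. If $\xi$ has this distribution, then $\varphi(x)=\mathbb E(\xi-x)_+$ and $\mathbb E\xi=0$.

It follows that $\operatorname{tr}(D-x\tau)_-=\varphi(x)+x=\mathbb E(\xi-x)_-$. By rescaling these two identities,

$$
\operatorname{tr}(\tau+vD)_-=\mathbb E(1+v\xi)_-\qquad\text{for all }v\in\mathbb R. \tag{S4}
$$

Let $|v|\le1$. Apply Eq. (S3) to the operators $(\tau+vD,\tau)$, and also to the numbers $(1+v\xi,1)$. By Eq. (S4), the first integrand is the expectation of the second. Both are nonnegative, so we may exchange the integral and the expectation:

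$$
\operatorname{tr}(\tau+vD)\big[\log(\tau+vD)-\log\tau\big]=\mathbb E\,(1+v\xi)\log(1+v\xi).
$$

Averaging over $v=\pm\theta$ gives $\chi(\theta)=\mathbb E\,j(\theta|\xi|)$, with the same $\xi$ for every $\theta$. By Mrs. Gerber's lemma and Jensen's inequality,

$$
\chi(\theta)=\mathbb E\,j\big(\theta j^{-1}(j(|\xi|))\big)\le j\big(\theta j^{-1}(\mathbb E\,j(|\xi|))\big)=j\big(\theta j^{-1}(\chi(1))\big).
$$

The second inequality of the lemma is $j(\theta x)\le\theta^2j(x)$, which follows from Eq. (7). ∎

### Proof of Lemma 4 in Main Text

The channel (1) multiplies the three components of the Bloch vector by

$$
\lambda_x=a_0+a_1,\qquad\lambda_y=a_0-a_1,\qquad\lambda_z=w_0-w_1 .
$$

Note that $\lambda_z-\lambda_x=2(p_1-p_2)\ge0$.

*Axial channels.* Since the probabilities are ordered, two neighboring ones are equal. There are three cases.

* If $p_2=p_3$, then $\lambda_x=\lambda_y$, and $\Phi$ commutes with rotations about the $z$ axis.
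* If $p_0=p_1$, then $\lambda_x=-\lambda_y$. A rotation about the $z$ axis before $\Phi$ equals the opposite rotation after $\Phi$.
* If $p_1=p_2$, then $\lambda_x=\lambda_z$, and $\Phi$ commutes with rotations about the $y$ axis.

In each case these input rotations leave $S(B|R)$ unchanged, and one of them makes $\operatorname{tr}\rho_A\sigma_x=0$. We apply it and let $K=\pm1$ be the outcome of measuring $\sigma_x$. On the original state, this is a measurement in a rotated basis.

In the eigenbasis of $\sigma_x$, write the diagonal blocks of $\rho=\rho_{AR}$ as

$$
\rho_k=\tfrac12(\rho_R+kD),\qquad D=\operatorname{tr}_A(\sigma_x\rho).
$$

Since $\operatorname{tr}D=0$, the operators $\rho_R\pm D$ are states. Lemma 3 applies with $\tau=\rho_R$, and $\chi(1)=I(K;R)$.

Split the output as $(\Phi\otimes\mathcal I)(\rho)=T+M$, where

$$
\begin{aligned}
T&=p_2(\rho+\sigma_x\rho\sigma_x)+p_3(\sigma_z\rho\sigma_z+\sigma_y\rho\sigma_y),\\
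M&=(p_0-p_2)\rho+(p_1-p_3)\sigma_z\rho\sigma_z .
\end{aligned}
$$

Both operators are positive semidefinite, and $T$ is block diagonal in the eigenbasis of $\sigma_x$. Conjugation by $\sigma_z$ exchanges the two diagonal blocks, so

$$
\begin{aligned}
T_k&=2p_2\rho_k+2p_3\rho_{-k}=w_1(\rho_R+k\theta_1D),\\
T_k+2M_k&=2p_0\rho_k+2p_1\rho_{-k}=w_0(\rho_R+k\theta_0D).
\end{aligned}
$$

For a state $\tau$ we have $S(w\tau)=-w\log w+wS(\tau)$. Lemma 2 therefore gives

$$
S(BR)\ \ge\ h(w_1)+S(R)-w_0\chi(\theta_0)-w_1\chi(\theta_1).
$$

The two inequalities of Lemma 3 now give Eqs. (6) and (5).

*Other admissible channels.* Suppose that $\Phi$ is not axial and satisfies Eq. (2). Then $\kappa=\lambda_x/\lambda_z$ lies in $(0,1)$. Define $\Phi'$ by keeping $w_0,w_1$ and replacing $a_f$ by $a_f/\kappa$:

$$
p'_{0},p'_{1}=\tfrac12(w_0\pm a_0/\kappa),\qquad p'_{2},p'_{3}=\tfrac12(w_1\pm a_1/\kappa).
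$$

Equation (2) says exactly that $p_3'\ge0$. Also $p_1'-p_2'=\frac12(\lambda_z-\lambda_x/\kappa)=0$. Thus $p_0'\ge p_1'=p_2'\ge p_3'\ge0$, and $\Phi'$ is an axial channel with $s_*(\Phi')=s_*/\kappa^2$.

Let $\omega=(\Phi'\otimes\mathcal I)(\rho)$, $\omega_0=\frac12(\omega+\sigma_z\omega\sigma_z)$ and $\Delta=\omega-\omega_0$. Then $(\Phi\otimes\mathcal I)(\rho)=\omega_0+\kappa\Delta$. Conjugation by $\sigma_z$ changes the sign of $\Delta$ and preserves entropy. Lemma 3, applied to the states $\omega_0\pm\Delta$, therefore reads

$$
S(\omega_0)-S(\omega_0+\kappa\Delta)\le\kappa^2\big[S(\omega_0)-S(\omega)\big].
$$

All three states have the same marginal on $R$, so

$$
S(B|R)_{(\Phi\otimes\mathcal I)(\rho)}\ \ge\ \kappa^2S(B|R)_\omega+(1-\kappa^2)S(B|R)_{\omega_0}. \tag{S5}
$$

By the axial case, some basis measurement of $A$ satisfies

$$
S(B|R)_\omega\ge h(w_1)-\kappa^{-2}s_*I(K;R).
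$$

The state $\omega_0$ is obtained by measuring $\sigma_z$ on $A$ and flipping the outcome $Z$ independently with probability $w_1$. By strong subadditivity,

$$
S(B|R)_{\omega_0}\ge S(B|RZ)=h(w_1).
$$

Substituting these two bounds in Eq. (S5) gives Eq. (5). ∎

### Proof of Lemma 5 in Main Text

For a channel $\mathcal N$ and an input $\rho$ purified by $R$, put $F_s(\mathcal N,\rho)=S(B|R)+sS(R)$. Since $S(R)=S(\rho)$,

$$
\Gamma_s(\mathcal N)=\max_{\{q_i,\rho_i\}}\Big[S\Big(\sum_iq_i\mathcal N(\rho_i)\Big)-\sum_iq_iF_s(\mathcal N,\rho_i)\Big]. \tag{S6}
$$

Let $\rho$ be an input to $\Phi^{A_1\to B_1}\otimes\Omega^{A_2\to B_2}$, purified by $R$. Apply $\Omega$ first. Then use the hypothesis on the resulting state of $A_1B_2R$, with $B_2R$ as the memory. This gives a basis measurement of $A_1$, with outcome $K$, such that

$$
S(B_1|B_2R)\ge c-sS(B_2R)+sS(B_2R|K).
$$

Consequently,

$$
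\begin{aligned}
F_s(\Phi\otimes\Omega,\rho)&=S(B_1|B_2R)+S(B_2|R)+sS(R)\\
&\ge c+(1-s)S(B_2|R)+sS(B_2R|K)\\
&\ge c+(1-s)S(B_2|RK)+sS(B_2R|K)\\
&=c+S(B_2|RK)+sS(R|K).
\end{aligned}
$$

The second inequality uses strong subadditivity and $s\le1$.

The measurement commutes with $\Omega$, so we may regard it as acting on the pure state of $A_1A_2R$. Outcome $k$ occurs with some probability $r_k$ and leaves $A_2R$ in a pure state. Let $\tau_k$ be its marginal on $A_2$. We have shown that

$$
F_s(\Phi\otimes\Omega,\rho)\ge c+\sum_kr_kF_s(\Omega,\tau_k),\qquad\sum_kr_k\tau_k=\rho_{A_2}. \tag{S7}
$$

Now take any ensemble $\{q_i,\rho_i\}$ for $\Phi\otimes\Omega$ and apply Eq. (S7) to each member. This produces an ensemble $\{q_ir_{k|i},\tau_{ik}\}$ for $\Omega$ with the same average state on $A_2$. By subadditivity, the entropy of the average joint output is at most

$$
1+S\Big(\sum_{i,k}q_ir_{k|i}\,\Omega(\tau_{ik})\Big).
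$$

Equation (S6) then gives $\Gamma_s(\Phi\otimes\Omega)\le1-c+\Gamma_s(\Omega)$. ∎

### Proof of Lemma 6 in Main Text

Use the inputs $\tau=\operatorname{diag}(1-\epsilon,\epsilon)$ and $\sigma_x\tau\sigma_x$ with equal probability. Each has entropy $h(\epsilon)$, and the average output is $I/2$. By Pauli covariance, both have the same $S(B|R)$.

Purify $\tau$ as $\sqrt{1-\epsilon}\,|00\rangle+\sqrt\epsilon\,|11\rangle$. The output on $BR$ splits into two blocks, on $\operatorname{span}\{|00\rangle,|11\rangle\}$ and $\operatorname{span}\{|10\rangle,|01\rangle\}$. They are

$$
w_f\begin{pmatrix}1-\epsilon&\theta_f\sqrt{\epsilon(1-\epsilon)}\\ \theta_f\sqrt{\epsilon(1-\epsilon)}&\epsilon\end{pmatrix},\qquad f=0,1 .
$$

The matrix multiplying $w_f$ has trace one and determinant $(1-\theta_f^2)\epsilon(1-\epsilon)$. Its eigenvalues are thus $\epsilon_f$ and $1-\epsilon_f$, and

$$
S(B|R)=h(w_1)+\sum_fw_fh(\epsilon_f)-h(\epsilon).
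$$

The rate of the ensemble is $1-S(B|R)$, which is the stated bound. ∎

### Markovian Pauli channels are admissible

Let $\mathcal L(\rho)=\sum_i\gamma_i(\sigma_i\rho\sigma_i-\rho)$ with $\gamma_i\ge0$, and put $\mu_i=e^{-2\gamma_i}\in(0,1]$. The channel $e^{\mathcal L}$ has

$$
\lambda_x=\mu_y\mu_z,\qquad\lambda_y=\mu_x\mu_z,\qquad\lambda_z=\mu_x\mu_y .
$$

Relabel the axes so that $\lambda_z\ge\lambda_x\ge\lambda_y>0$. The probabilities are then ordered as in Eq. (1). Since $\lambda_x\lambda_z=\mu_y^2\lambda_y\le\lambda_y$,

$$
2a_1=\lambda_x-\lambda_y\le\lambda_x(1-\lambda_z)=2w_1(a_0+a_1).
$$

Because $w_0-w_1\le1$, this implies Eq. (2).
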